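\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,fullpage}
\newcommand{\zp}{\mathbf{0}'}
\newcommand{\zpp}{\mathbf{0}''}
\newcommand{\uh}{{\upharpoonright}}
\DeclareMathOperator{\bits}{bits}
\DeclareMathOperator{\mrk}{marks}
\let\ge=\geqslant
\let\le=\leqslant
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}
\title{Limit complexities along subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Vereshchagin~\cite{ver}, $\limsup_n C(x|n)=C^{\zp}(x)+O(1)$. Bienvenu, Muchnik, Shen and Vereshchagin~\cite{bmsv} simplified its proof and extended it to other complexities. The values of $n$ that realize this $\limsup$ depend on~$x$. We ask which relativized complexities are true limits: for which oracles $A$ is there one sequence $n_0<n_1<\ldots$ such that $\lim_i C(x|n_i)=C^A(x)+O(1)$ for all~$x$?

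We prove that this happens if and only if $A$ computes the \emph{second} jump~$\zpp$. Necessity comes from a dichotomy that applies to every such limit: either it equals $C^B+O(1)$ for some $B\ge_T\zpp$, or the sequences that are trivial with respect to it form a Scott set. For prefix complexity the necessary and sufficient condition is $K^A=K^{A\oplus\zpp}+O(1)$, which is strictly weaker.

The second jump is needed only because we ask for $O(1)$ precision in both directions. A limit that is at least $C^A-O(1)$ exists exactly when $A$ has PA degree over~$\zp$. For every such $A$, including some with $A'\equiv_T\zpp$, we also construct a limit equal to $C^A(x)+O(\log C^A(x))$.
\end{abstract}

%=========================================
\section{Plain complexity}
\label{sec:plain}
%=========================================

We write $C(x)$, $C(x|n)$ and $C^A(x)$ for the plain complexity of a binary string $x$ and its versions with condition $n$ and with oracle~$A$. The letter $K$ is used in the same way for prefix complexity; see Nies~\cite{nies-book} for the background. Oracles are infinite binary sequences, identified with sets of finite objects, and $X\uh\ell$ is the $\ell$-bit prefix of~$X$. The halting problem is $\zp$, its jump is $\zpp$, and $W_0,W_1,\ldots$ is the standard numbering of the enumerable sets. Constants in $O(\cdot)$ never depend on~$x$, but may depend on the oracle and on the sequence of conditions.

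Vereshchagin~\cite{ver} proved that
$$
\limsup_{n\to\infty} C(x|n)=C^{\zp}(x)+O(1).
$$
Bienvenu et al.~\cite{stacs,bmsv} found a short proof that also works for prefix complexity and a priori complexity. Later Downey, Liu, Ng and Turetsky~\cite{dlnt} studied what happens when $n$ is restricted to a subset. They showed that $\limsup K(x|n)$ is still $K^{\zp}(x)+O(1)$ along every infinite semi-low set and along the set of shortest descriptions (for $C$ the latter result is due to Hirschfeldt). They also gave a partial analysis of the places where the $\limsup$ is attained.

In all these formulas the string $x$ is fixed first, and the good values of $n$ are chosen afterwards. We want the same values to serve all strings. Call a function $f$ a \emph{limit point} of $C(\cdot|n)$ if there are distinct integers $n_0,n_1,\ldots$ such that
$$
f(x)=\lim_{i\to\infty}C(x|n_i)\quad\text{for every $x$.}
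$$
Since $C(x|n)\le|x|+O(1)$, compactness provides a sequence with this kind of convergence inside every infinite set of integers. Vereshchagin's formula says that the upper envelope of all limit points is $C^{\zp}+O(1)$. Which relativized complexities are limit points themselves?

\begin{theorem}
\label{main}
The function $C^A$ coincides, up to an $O(1)$ term, with a limit point of $C(\cdot|n)$ if and only if $A\ge_T\zpp$.
\end{theorem}

We need some terminology. A sequence of distinct integers $n_i$ is \emph{cohesive} if every enumerable set contains either almost all of its terms or only finitely many. Every sequence of distinct integers has a cohesive subsequence, so every limit point comes from a cohesive sequence. Conversely, for a cohesive sequence both limits
$$
f(x)=\lim_i C(x|n_i),\qquad g(x)=\lim_i K(x|n_i)
$$
exist. Once such a sequence is fixed, we say that a property of $n$ holds \emph{eventually} if it holds for almost all~$n_i$. If a partial computable function of $n$ takes finitely many values and is eventually defined, then it is eventually constant.

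The \emph{type} of the sequence is the set $T=\{e\mid\text{eventually }n\in W_e\}$. An oracle $B$ is \emph{readable} if there is a partial computable $\varphi$ such that for each $\ell$ we eventually have $\varphi(n,\ell)=B(\ell)$.

\begin{lemma}
\label{sandwich}
Fix a cohesive sequence with type $T$ and limits $f,g$.

\textup{(a)} If $B$ is readable, then $f\le C^B+O(1)$ and $g\le K^B+O(1)$.

\textup{(b)} If $T$ is $B$-enumerable, then $f\ge C^B-O(1)$, $g\ge K^B-O(1)$, and $B\ge_T\zpp$.
\end{lemma}

\begin{proof}
(a) Given the condition $n$, run the optimal oracle decompressor and answer its queries by $\varphi(n,\cdot)$. A halting computation with oracle $B$ makes finitely many queries, so it is eventually reproduced. In the prefix case we take, as usual, a decompressor that is prefix-free for every oracle.

(b) The inequality $f(x)<k$ means that an index of the set $\{n\mid C(x|n)<k\}$ is in~$T$, so $f$ is upper semicomputable with oracle~$B$. Fewer than $2^k$ strings satisfy this inequality, since any finitely many of them satisfy $C(x|n)<k$ for a common~$n$. Hence $C^B\le f+O(1)$. Similarly, $g$ is upper semicomputable with oracle $B$ and $\sum_x2^{-g(x)}\le1$, so $K^B\le g+O(1)$.

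For a statement $\forall u\,\exists v\,R(u,v)$ with decidable $R$, consider the enumerable set
$$
\{n\mid(\forall u\le n)\,\exists v\,R(u,v)\}.
$$
It is $\mathbb N$ if the statement is true, and it is finite otherwise. So $B$ enumerates every $\Pi_2$ set. In particular, $B$ enumerates the complement of $\zp$, hence computes $\zp$ and enumerates~$\zpp$. The complement of $\zpp$ is $\Pi_2$, so $B$ computes~$\zpp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, sufficiency]
Let $A\ge_T\zpp$. By Lemma~\ref{sandwich} it is enough to find a cohesive sequence for which $A$ is readable and the type is $A$-enumerable. The construction combines the ideas behind Friedberg's splitting theorem and his maximal set~\cite{friedberg}.

Consider the tree whose nodes are finite words made of \emph{bits} $0,1$ and \emph{marks} $\langle0\rangle,\langle1\rangle,\ldots$ For a node $\alpha$, let $\bits(\alpha)$ be the string that remains when the marks are deleted, and let $\mrk(\alpha)$ be the set of all $e$ such that $\langle e\rangle$ occurs in~$\alpha$. Integers travel along this tree, and each node can hold one of them. There are two rules.
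\begin{itemize}
\item An integer that arrives at a vacant node is held there. An integer that arrives at an occupied node $\alpha$ is sent at once to $\alpha0$ or $\alpha1$; these two children are used in turn.
\item If the integer held at $\alpha$ is found in $W_e$ for some $e<|\bits(\alpha)|$ with $e\notin\mrk(\alpha)$, it leaves $\alpha$ and is sent to $\alpha\langle e\rangle$ (for the least such $e$ found so far).
\end{itemize}
At stage $s$ we send $s$ to the root, and then check the second rule once for each $n\le s$, using $s$ steps of the enumerations. Only finitely many nodes are occupied, so every stage terminates. This process is computable and does not depend on~$A$. Every integer moves along one branch. Let $\varphi(n,\ell)$ be bit number $\ell$ on the route of $n$, if the route ever has such a bit.

Call a node \emph{busy} if infinitely many integers arrive at it. We define a path of busy nodes, starting at the root. Suppose that we are at $\alpha$, and let $k=|\bits(\alpha)|$. If one of the nodes $\alpha\langle e\rangle$ with $e<k$, $e\notin\mrk(\alpha)$ is busy, we go to the first of them. Otherwise the second rule is applied at $\alpha$ only finitely often. Then some integer is held at $\alpha$ forever, and both $\alpha0$ and $\alpha1$ are busy. We call this integer $n_k$, put $\alpha_k=\alpha$, and go to~$\alpha A(k)$.

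For a given $k$ at most $k$ steps of the first kind are possible, so all $n_k$ are defined. They are distinct, because they stay at different nodes. We have $\bits(\alpha_k)=A\uh k$, and for $e<k$
$$
n_k\in W_e\ \Leftrightarrow\ e\in\mrk(\alpha_k).
$$
Indeed, $n_k$ could pass a mark $\langle e\rangle$ only as an element of $W_e$, and membership in any other $W_e$ with $e<k$ would make it leave~$\alpha_k$. The sets $\mrk(\alpha_k)$ increase with~$k$. Hence the sequence $n_k$ is cohesive, and its type is their union. The oracle $\zpp$ decides which nodes are busy, so the path is $A$-computable and the type is $A$-enumerable. Finally, $\varphi$ reads~$A$.
\end{proof}

For the other direction we prove a statement about all limit points. Say that a sequence $X$ is \emph{$f$-trivial} if $f(X\uh\ell)\le\log\ell+O(1)$ for $\ell\ge1$. Chaitin's theorem~\cite{chaitin}, relativized, says that the $C^A$-trivial sequences are exactly the $A$-computable ones.

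Recall that a \emph{Scott set} is a nonempty family of sequences that is closed under join and Turing reducibility and contains a path through every infinite binary tree computable from one of its members. No member of a Scott set computes all the others, since for every $X$ some infinite $X$-computable tree has no $X$-computable path.

\begin{theorem}
\label{dichotomy}
Every limit point $f$ of $C(\cdot|n)$ has exactly one of the following properties:

\textup{(a)} $f=C^B+O(1)$ for some $B\ge_T\zpp$;

\textup{(b)} the $f$-trivial sequences form a Scott set that contains $\zp$.
\end{theorem}

This completes the proof of Theorem~\ref{main}. Indeed, if $f=C^A+O(1)$, then the $f$-trivial sequences are the $A$-computable ones, and (b) fails. So (a) holds. The oracle $B$ from (a) is $f$-trivial, hence $A\ge_TB\ge_T\zpp$. The same observation shows that (a) and (b) exclude each other.

To prove Theorem~\ref{dichotomy} we use a stronger form of readability. Fix a cohesive sequence. We say that $X$ is \emph{coded} if there is a partial computable $\lambda$, whose values are strings, such that for each $\ell$ the string $\lambda(n)$ is eventually defined and extends $X\uh\ell$. So a coded sequence is delivered by one computation, while a readable one may need a new computation for each bit. Coded sequences are readable, and therefore $f$-trivial by Lemma~\ref{sandwich}(a).

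The next lemma adapts the classical argument about sets coded in a nonstandard model of arithmetic, which goes back to Scott~\cite{scott}. (The structure formed by the eventually defined partial computable functions of $n$ is known as an r.e.\ prime power, see Shavrukov~\cite{shavrukov}. We need no model theory here.)

\begin{lemma}
\label{coded}
For every cohesive sequence, the coded sequences form a Scott set that contains~$\zp$.
\end{lemma}

\begin{proof}
The sequence $\zp$ is coded by the first $n$ bits of its approximation at stage~$n$. Closure under join is clear. Let $\lambda$ code $X$, and let a machine with oracle $X$ decide an infinite tree~$S$. Given $n$, run this machine for $n$ steps on each string of length at most $n$, with the finite oracle $\lambda(n)$; abandon a run if it asks for a bit outside $\lambda(n)$. Let $\lambda'(n)$ be the leftmost longest string all of whose prefixes are accepted.

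For a fixed $\ell$, eventually all the runs on strings of length at most $\ell$ end with correct answers. Then $|\lambda'(n)|\ge\ell$ and $\lambda'(n)\uh\ell\in S$. This prefix is eventually constant, so $\lambda'$ codes a path through~$S$. Taking for $S$ the tree of prefixes of some $Y\le_TX$, we also get closure under Turing reducibility.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dichotomy}]
Fix a cohesive sequence with limit~$f$. A \emph{clock} is an integer-valued partial computable function of $n$ that is eventually defined. For two clocks $h,h'$, either $h(n)\le h'(n)$ eventually, or $h(n)>h'(n)$ eventually. A \emph{scale} is a partial computable function $t(n,\ell)$ such that each $t(\cdot,\ell)$ is a clock, and every clock is eventually bounded by $t(\cdot,\ell)$ for some~$\ell$.

Suppose first that a scale $t$ exists. Let
$$
B=\{(e,\ell)\mid\text{eventually $n$ appears in $W_e$ within $t(n,\ell)$ steps}\}.
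$$
Given $n,e,\ell$, we can compute $t(n,\ell)$ and check whether $n$ appears in time. For fixed $e,\ell$ the answer is eventually defined and constant, so $B$ is readable. If $e\in T$, the time at which $n$ appears in $W_e$ is a clock. Therefore $e\in T$ if and only if $(e,\ell)\in B$ for some~$\ell$. Both parts of Lemma~\ref{sandwich} apply, and we get~(a).

Now suppose that there is no scale. We show that every $f$-trivial $X$ is coded; then Lemma~\ref{coded} gives~(b). Choose an integer $c$ such that $f(X\uh\ell)\le\log\ell+c$ for all $\ell\ge1$. Let $S_n$ consist of the strings whose nonempty prefixes $u$ all satisfy $C(u|n)\le\log|u|+c$. The trees $S_n$ are uniformly enumerable. The strings that are eventually in $S_n$ form a tree $S$, and $X$ is a path through it.

The tree $S$ has finitely many infinite paths. Indeed, if $r$ paths are already distinct at level $N\ge1$, their prefixes of lengths $N+1,\ldots,2N$ are $rN$ strings on which $f$ is at most $\log N+c+1$. So $rN<2^{c+2}N$. Hence $X$ has a prefix $u$ that lies on no other infinite path of~$S$.

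Let $t(n,\ell)$ be the number of steps after which an extension of $u$ of length at least $\ell$ appears in~$S_n$. Each $t(\cdot,\ell)$ is a clock. Since $t$ is not a scale, there is a clock $h$ such that for each $\ell$ we eventually have $t(n,\ell)<h(n)$. Let $\lambda(n)$ be the leftmost longest extension of $u$ that appears in $S_n$ within $h(n)$ steps. For each $\ell$ the prefix $\lambda(n)\uh\ell$ is eventually defined, belongs to $S_n$, and is eventually constant. So $\lambda$ codes a path of $S$ through $u$, and this path is~$X$.
\end{proof}

Informally, the second jump appears for the following reason. If $n$ delivers an oracle before some deadline, then $n$ also delivers a stronger oracle (Lemma~\ref{coded}). So the conditions can imitate an oracle exactly only if no deadline suffices for all its bits. But then the arrival times of these bits are long enough to verify each true $\Pi_2$ statement up to~$n$. The dichotomy itself resembles Miller's theorem~\cite{miller} that the sets below a non-total continuous degree form a Scott set.

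Theorem~\ref{main} can be restated without limits.

\begin{corollary}
The following properties of an oracle $A$ are equivalent:

\textup{(i)} there is a constant $c$ such that for every $L$ some $n$ satisfies $|C(x|n)-C^A(x)|\le c$ for all $x$ of length at most~$L$;

\textup{(ii)} $A$ is computable or $A\ge_T\zpp$.
\end{corollary}

\begin{proof}
For computable $A$ take $n=0$, and for $A\ge_T\zpp$ use Theorem~\ref{main}. Conversely, assume (i) and choose some $n$ for each~$L$. If one value is chosen infinitely often, then $C^A=C+O(1)$, and $A$ is computable by Chaitin's theorem. Otherwise a subsequence of the chosen values gives a limit point within $c$ of~$C^A$.
\end{proof}

%=========================================
\section{Prefix complexity}
\label{sec:prefix}
%=========================================

The $\limsup$ formula is the same for $C$ and $K$, but the answer to our question is not. Limit points of $K(\cdot|n)$ are defined as before. Instead of Chaitin's theorem we use the relativized theorem of Nies~\cite{nies-low}: \emph{if $K^A(B\uh r)\le K^A(r)+O(1)$ for all $r$, then $K^{A\oplus B}=K^A+O(1)$.}

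\begin{theorem}
\label{prefix}
The function $K^A$ coincides, up to an $O(1)$ term, with a limit point of $K(\cdot|n)$ if and only if $K^A=K^{A\oplus\zpp}+O(1)$.
\end{theorem}

\begin{proof}
For sufficiency, apply the construction of Section~\ref{sec:plain} to $A\oplus\zpp$ and use Lemma~\ref{sandwich}.

For necessity, fix a cohesive sequence whose limit $g$ satisfies $|g-K^A|\le c$ for an integer~$c$. Using the oracle $A$, enumerate all pairs $(x,k)$ such that $K^A(x)\le k$, and let $D_\ell$ be the list of the first $\ell$ pairs. For a finite list $D$, let $t(n,D)$ be the first stage at which the standard approximation of $K(\cdot|n)$ from above shows that $K(x|n)\le k+c$ for all $(x,k)\in D$. The function $t$ is partial computable, and each $t(\cdot,D_\ell)$ is a clock.

We claim that every clock $h$ is eventually bounded by some $t(\cdot,D_\ell)$. Suppose that $h$ is not. Let $G$ be the set of pairs $(x,k)$ such that eventually the inequality $K(x|n)\le k$ is visible at stage $h(n)$. This set is readable. By our assumption it contains $(x,k+c)$ whenever $K^A(x)\le k$. So $\gamma(x)=\min\{k\mid(x,k)\in G\}$ is a total $G$-computable function, and $g\le\gamma\le g+2c$. For the first string $x_r$ with $\gamma(x_r)>r$, Lemma~\ref{sandwich}(a) gives
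$$
r-2c<g(x_r)\le K^G(x_r)+O(1)\le2\log r+O(1).
$$
This is false for large $r$, and the claim follows.

Now let $B$ be the set of pairs $(e,\ell)$ such that eventually $n$ appears in $W_e$ within $t(n,D_\ell)$ steps. By the claim the type is $B$-enumerable, so $B\ge_T\zpp$. Number the pairs so that the number of $(e,\ell)$ is at least~$\ell$. The list $D_r$ determines $r$ and all $D_\ell$ with $\ell\le r$. Hence one algorithm, given $n$ and $D_r$, eventually produces $B\uh r$ (for each~$r$). Since $D_r$ is $A$-computable from $r$, we get
$$
K^A(B\uh r)\le g(B\uh r)+c\le g(D_r)+O(1)\le K^A(D_r)+O(1)\le K^A(r)+O(1).
$$
By Nies' theorem $K^{A\oplus B}=K^A+O(1)$. It remains to note that $A\le_TA\oplus\zpp\le_TA\oplus B$.
\end{proof}

\textbf{Remark}. This condition is strictly weaker than $A\ge_T\zpp$. The construction of a noncomputable enumerable set that is low for $K$ relativizes uniformly~\cite{nies-book}. It gives an index $e$ such that for all $Y$ we have $W_e^Y\not\le_TY$ and $K^{Y\oplus W_e^Y}=K^Y+O(1)$. By the inversion theorem of Jockusch and Shore~\cite{jockusch-shore}, every degree above $\zp$ contains a set of the form $A\oplus W_e^A$. Applying this to $\zpp$, we get $A<_T\zpp$ with $K^A=K^{\zpp}+O(1)$. For this oracle $K^A$ is a limit point of $K(\cdot|n)$ up to $O(1)$, while the same statement for $C$ is false.

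%=========================================
\section{One inequality instead of two}
\label{sec:one-sided}
%=========================================

For every $A$ some limit point is at most $C^A+O(1)$: let $n_i$ encode $A\uh i$ and pass to a subsequence. The opposite inequality asks for large integers that help no more than $A$ does, and it has its own threshold.

An oracle has \emph{PA degree over $\zp$} if it computes a path through every infinite $\zp$-computable binary tree. Equivalently, it computes a member of every nonempty $\zp$-effectively closed subset of the Cantor space. Such an oracle is strictly above~$\zp$. The low basis theorem~\cite{jockusch-soare} says that every nonempty effectively closed set has a member $G$ with $G'\equiv_T\zp$. Its relativization gives oracles $A$ of PA degree over $\zp$ with $A'\equiv_T\zpp$; these do not compute~$\zpp$.

\begin{theorem}
\label{one-sided}
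There is a limit point $f$ of $C(\cdot|n)$ such that $f\ge C^A-O(1)$ if and only if $A$ has PA degree over~$\zp$.
\end{theorem}

The proof uses two known ideas. One is the low basis trick of~\cite{nst,stacs}. The other is the connection between cohesiveness and PA degrees over $\zp$, found by Jockusch and Stephan~\cite{jockusch-stephan}.

\begin{proof}
Let $f\ge C^A-O(1)$. By Lemma~\ref{coded}, every infinite $\zp$-computable tree has an $f$-trivial path. This path is $C^A$-trivial, hence $A$-computable.

Conversely, consider the integer functions $G$ such that $0\le G(x,n)\le C(x|n)$ and, for all $n,k$, fewer than $2^k$ strings $x$ have $G(x,n)<k$. They form a nonempty, computably bounded, effectively closed set. Take a member $G$ with $G'\equiv_T\zp$. The property ``this finite table agrees with $G(\cdot,n)$ for only finitely many $n$'' is $G'$-enumerable. So the limit points of $G(\cdot,n)$ form a nonempty, computably bounded, $\zp$-effectively closed set, and $A$ computes one of them, say~$\gamma$. Fewer than $2^k$ strings have $\gamma(x)<k$, so $C^A\le\gamma+O(1)$. Take distinct $n_i$ with $G(\cdot,n_i)\to\gamma$ and pass to a cohesive subsequence. The resulting limit point $f$ satisfies $f\ge\gamma$.
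\end{proof}

If $A$ does not compute $\zpp$, this limit point cannot have property (a) of Theorem~\ref{dichotomy}. So both cases of that theorem occur.

%=========================================
\section{Logarithmic precision}
\label{sec:log}
%=========================================

Does a small unbounded error change the answer in Theorem~\ref{main}? It does not help the oracle~$\zp$. By Lemma~\ref{coded}, for every limit point $f$ some sequence $X$ that is Martin-L\"of random relative to $\zp$ is $f$-trivial. For this sequence
$$
C^{\zp}(X\uh\ell)-f(X\uh\ell)\ge\ell-O(\log\ell).
$$
But all the oracles of the previous section do become limits. Below $O(\log k)$ means $O(\log(k+2))$.

\begin{theorem}
\label{log}
Let $A$ have PA degree over $\zp$. Then there is a cohesive sequence $n_i$ such that for all $x$
$$
K^A(x)-O(\log K^A(x))\le\lim_i K(x|n_i)\le K^A(x)+O(1)
$$
and
$$
\lim_i C(x|n_i)=C^A(x)+O(\log C^A(x)).
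$$
\end{theorem}

The second formula follows from the first, because $K$ and $C$ differ by $O(\log C)$ uniformly in the condition and the oracle. For the first one we use the a priori probabilities $m(x|n)$ and $m^A(x)$. These are the maximal lower semicomputable semimeasures (conditional and relativized), and they equal $2^{-K(x|n)}$ and $2^{-K^A(x)}$ up to constant factors.

The plan is to add the weight of $m^A$ to $m(\cdot|n)$ in smaller and smaller portions. After each portion we let $m(\cdot|n)$ grow almost as much as it can, so that little room remains for uncontrolled growth. The oracle $A$ cannot tell when further growth is possible. It has to guess, and we show that not many guesses are needed.

A \emph{portion} is a non-negative rational-valued function $\beta$ on strings with finite support; $|\beta|$ is the sum of its values. Let $\mathcal X$ be the set of tuples $z=(m_z,r_z,M_z,R_z)$, where $m_z,r_z$ map strings to $[0,2]$ and $M_z,R_z\in[0,2]$. It is compact in the product topology. The numbers $M_z,R_z$ will record total weights; they are separate coordinates because weight may escape to infinity under pointwise limits. A \emph{box} is a basic open set, given by rational intervals for finitely many coordinates. Put
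$$
z+\beta=(m_z,\ r_z+\beta,\ M_z,\ R_z+|\beta|).
$$
We write $y\preceq z$ if
$$
m_y\le m_z,\qquad r_y\le r_z,\qquad R_y\le R_z,\qquad\sum_x\bigl(m_z(x)-m_y(x)\bigr)\le M_z-M_y.
$$
This relation is reflexive, transitive and effectively closed, and $z\preceq z+\beta$.

\begin{lemma}
\label{states}
There are a lower semicomputable function $r(x|n)\ge0$ with $\sum_xr(x|n)\le2$ for all $n$, and a $\zp$-effectively closed set $Z\subset\mathcal X$, such that:

\textup{(i)} the zero tuple is in $Z$, and $M_z\le1$ for all $z\in Z$;

\textup{(ii)} if $z\in Z$ and a portion $\beta$ satisfies $R_z+|\beta|<2$, then $z+\beta\in Z$;

\textup{(iii)} for every $z\in Z$ there are $z'\in Z$ and distinct integers $n_i$ such that $z\preceq z'$, $R_{z'}=R_z$, and $m(x|n_i)\to m_{z'}(x)$, $r(x|n_i)\to r_{z'}(x)$ for all~$x$.
\end{lemma}

\begin{proof}
For each $n$ we keep two portions, both initially zero: the current approximation of $m(\cdot|n)$ from below, and the current value of $r(\cdot|n)$. Together with their sums they form a point of $\mathcal X$, the \emph{state} of~$n$.

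A \emph{requirement} is a pair $(U,\beta)$, where $\beta$ is a portion and $U$ is a box on which $R_z+|\beta|\le2$. We list the requirements effectively, each infinitely many times, and treat the copies as different. Each requirement can hold one integer.

At each stage one integer $n$ has its turn, and every $n$ has infinitely many turns. At the start of its turn $n$ \emph{visits} its current state. We then look for the least $j<n$ such that the $j$th requirement $(U,\beta)$ holds no integer, the state of $n$ is in $U$, and $n$ is not held by an earlier requirement. If there is such a $j$, this requirement \emph{acts}: it takes $n$ (from a later requirement, if necessary) and adds $\beta$ to $r(\cdot|n)$. Otherwise the approximation of $m(\cdot|n)$ makes one step.

A requirement loses its integer only when an earlier one acts. By induction, each requirement acts finitely often. Only the first $n$ requirements can act on $n$, so the approximation of $m(\cdot|n)$ makes infinitely many steps. The states of $n$ therefore increase with respect to $\preceq$ and converge to its \emph{final state}, formed by $m(\cdot|n)$, $r(\cdot|n)$ and their sums.

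Let $Z$ consist of the points whose neighborhoods are all visited by infinitely many integers. Its complement is the union of the boxes visited by finitely many integers, and these boxes can be enumerated with oracle~$\zp$. Property (i) is clear.

Suppose that the $j$th requirement is $(U,\beta)$ and that $U$ meets~$Z$. Then this requirement holds some $n>j$ forever from some stage on. Indeed, once the earlier requirements have stopped acting, it cannot lose an integer. If it has none, it gets one, because $U$ will still be visited by infinitely many integers that the earlier requirements do not hold. When this $n$ is taken for the last time, its state is some $y\in U$. At its next turn it visits $y+\beta$, and it receives no more portions.

To prove (ii), apply this to requirements $(U,\beta)$ with increasing numbers and with boxes shrinking to~$z$. We get integers $n_i\to\infty$ that visit states $y_i+\beta$, where $y_i\to z$. So $z+\beta\in Z$.

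To prove (iii), do the same with $\beta=0$. The final state $y_i'$ of $n_i$ satisfies $y_i\preceq y_i'$ and $R_{y'_i}=R_{y_i}$. Pass to a subsequence in which the $n_i$ are distinct and the $y_i'$ converge to some~$z'$. Then $z\preceq z'$ and $R_{z'}=R_z$. An open neighborhood of $z'$ contains almost all $y_i'$, so it is visited by almost all~$n_i$. Hence $z'\in Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{log}]
\emph{Cutting $m^A$ into portions.} Let $a=m^A/2$, and let $0=a_0\le a_1\le\ldots$ be an $A$-computable sequence of portions converging to~$a$. Let $w^s$ be the binary expansion of $|a_s|$ (the terminating one, if there are two). Every prefix of $w^s$ stabilizes as $s$ grows; let $w$ be the limit. For a string $v$, let $s(v)$ be the first $s$ with $|a_s|\ge0.v$, if it exists. For $j\ge1$ put
$$
\beta_j=a_{s(w\uh j)}-a_{s(w\uh(j-1))}.
$$
The weight of $a$ that is missing in $a_{s(w\uh j)}$ is at most $2^{-j}$. Hence $|\beta_j|\le2^{1-j}$ and $\sum_j\beta_j=a$.

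\medskip\emph{A chain in $Z$.} This step is modeled on the proof of Ekeland's variational principle~\cite{ekeland}. For $y\preceq z$ let
$$
\Delta_j(y,z)=(M_z-M_y)-(j+1)(R_z-R_y).
$$
This quantity is additive along chains, and $\Delta_j\le\Delta_{j-1}$. Let $d_j=(2+j(j+1)/2)\,2^{-j}$, so that $d_0=2$ and $2d_j=d_{j-1}+j\,2^{1-j}$. We construct points $z_0\preceq z_1\preceq\ldots$ of $Z$ such that
\begin{equation}
\label{invariant}
\Delta_j(z_j,z)<d_j\quad\text{for all $z\in Z$ with $z_j\preceq z$.}
\end{equation}
The zero tuple serves as $z_0$. Given $z_{j-1}$, let $y_j=z_{j-1}+\beta_j$. (We check below that $y_j\in Z$.) For $z\in Z$ with $y_j\preceq z$ we have
\begin{equation}
\label{window}
\Delta_j(y_j,z)\le\Delta_{j-1}(y_j,z)=\Delta_{j-1}(z_{j-1},z)+j|\beta_j|<2d_j.
\end{equation}
Consider the closed set
$$
E_j=\{z\in Z\mid y_j\preceq z,\ \Delta_j(y_j,z)\ge d_j\}.
$$
If it is empty, put $b_j=0$ and $z_j=y_j$. Otherwise put $b_j=1$ and choose $z_j\in E_j$; the rule for this choice is given later. In the first case \eqref{invariant} is immediate. In the second it follows from \eqref{window} by additivity.

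The steps are small. If $b_j=1$, then $R_{z_j}-R_{y_j}=\Delta_{j-1}(y_j,z_j)-\Delta_j(y_j,z_j)<d_j$. Using \eqref{window} again and $M_{y_j}=M_{z_{j-1}}$, we get in both cases
\begin{equation}
\label{small}
R_{z_j}-R_{y_j}<d_j,\qquad M_{z_j}-M_{z_{j-1}}<(j+2)\,d_j.
\end{equation}
Also $\Delta_j(y_j,z_j)\ge0$, so $R_{z_j}-R_{y_j}\le(M_{z_j}-M_{z_{j-1}})/2$. Since $M\le1$ on $Z$, all these increases of $R$ together are at most $1/2$. The portions $\beta_j$ add at most $1/2$ more. So $R$ never exceeds $1$, and Lemma~\ref{states}(ii) gives $y_j\in Z$ at every step of the induction.

\medskip\emph{The limit of the chain.} The points $z_j$ converge to some $z_*\in Z$. We have $z_j\preceq z_*$ for all $j$, and $r_{z_*}\ge a$. By \eqref{small}, $R_{z_*}-R_{z_j}=O(j^22^{-j})$. Apply Lemma~\ref{states}(iii) to $z_*$, and get $z'$ and~$n_i$. Since $R_{z'}=R_{z_*}$, inequality \eqref{invariant} gives
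$$
0\le M_{z'}-M_{z_*}\le M_{z'}-M_{z_j}<d_j+(j+1)(R_{z_*}-R_{z_j})\to0.
$$
So $M_{z'}=M_{z_*}$, and the definition of $\preceq$ implies $m_{z'}=m_{z_*}$. Thus $m(x|n_i)\to m_{z_*}(x)$. After passing to a cohesive subsequence we have
$$
g(x)=\lim_iK(x|n_i)=-\log m_{z_*}(x)+O(1).
$$
By maximality, $m(x|n)\ge\varepsilon\,r(x|n)$ for some constant $\varepsilon>0$. Hence $m_{z_*}\ge\varepsilon\,r_{z'}\ge\varepsilon a$, and $g\le K^A+O(1)$.

\medskip\emph{Making the choices effective.} For the lower bound we use the assumption on~$A$, in a standard way. Put $P_0=\zp$. Consider the sequences $P_1,P_2,\ldots$ in which each $P_j$ is a total $\{0,1\}$-valued extension of the universal partial $\{0,1\}$-valued $P_{j-1}$-computable function. They form a nonempty $\zp$-effectively closed set, so $A$ computes one of them.

Uniformly in $j$, the oracle $P_j$ computes $P_{j-1}$. Given an index of a $P_{j-1}$-effectively closed subset of the Cantor space, it also computes a point, and this point lies in the set whenever the set is nonempty. (At each node, ask $P_j$ which of the two subtrees is the first to be found empty, and go to the other one.) The same holds for subsets of $\mathcal X$, which is a computable image of the Cantor space. We use this procedure to choose $z_j\in E_j$. By induction $E_j$ is $P_{j-1}$-effectively closed and $z_j$ is $P_j$-computable.

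Now $A$ can run the first $j$ steps of the construction from any \emph{guess} $(v,u)$, where $v,u$ are strings of length $j$ and $s(v)$ is defined. It uses $v$ instead of $w\uh j$ and $u$ instead of $b_1\ldots b_j$. A wrong guess may produce tuples outside $Z$, or even outside $\mathcal X$, but all tuples and all sets $E_i$ remain defined. The set $E_i$ depends only on $v\uh i$ and $u\uh(i-1)$. By compactness, $A$ can enumerate the pairs $(v\uh i,u\uh(i-1))$ for which it is empty.

\medskip\emph{Counting the guesses.} The correct guess has $2j$ bits. We claim that
\begin{equation}
\label{guess}
K^A(w\uh j,\ b_1\ldots b_j)\le j+O(\log j).
\end{equation}
At stage $s$ let $v=w^s\uh j$, and define $u_1,\ldots,u_j$ one after another: $u_i=0$ if the pair $(v\uh i,\,u_1\ldots u_{i-1})$ has been enumerated by stage $s$, and $u_i=1$ otherwise. These guesses are $A$-computable from $j$ and $s$, and they converge to the correct one.

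Regard $u$ as a $j$-bit integer. If some prefix of $v$ is unchanged at a stage, the prefix of $u$ of the same length does not increase, since its first changed bit can only go from $1$ to~$0$. So when the first changed bit of $v$ is the $i$th one, $u$ grows by less than $2^{j-i+1}$. This happens at most $2^{i-1}$ times, because $v$ never decreases. The total growth of $u$ is therefore at most $j2^j$, and $u$ decreases at most $(j+1)2^j$ times. Every change of the guess is a change of $v$ or a decrease of~$u$. Hence there are at most $(j+2)2^j$ changes. The correct guess is determined by $j$ and the number of changes, and \eqref{guess} follows.

\medskip\emph{The lower bound.} Let $\delta_j=m_{z_j}-m_{z_{j-1}}$, so that $m_{z_*}=\sum_{j\ge1}\delta_j$. By \eqref{small} and the definition of $\preceq$, the function $\delta_j/((j+2)d_j)$ is a semimeasure. It is uniformly $A$-computable from the correct guess. The coding theorem and \eqref{guess} give
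$$
m^A(x)\ge2^{-j-O(\log j)}\cdot\frac{\delta_j(x)}{(j+2)\,d_j}.
$$
Since $(j+2)d_j=O(j^32^{-j})$, there is a constant $c$ such that
$$
\delta_j(x)\le c\,j^c\min\bigl(2^{-j},\,2^{-K^A(x)}\bigr)
$$
for all $j\ge1$ and all~$x$. Let $k=K^A(x)$. Summing separately over $j\le k$ and $j>k$, we get $m_{z_*}(x)\le(k+2)^{O(1)}\,2^{-k}$. Therefore $g(x)\ge k-O(\log k)$.
\end{proof}

\textbf{Remark}. If $A'\equiv_T\zpp$, then $K^{A\oplus\zpp}=K^{A'}+O(1)$, and this function is not within $O(1)$ of~$K^A$. So for such $A$ Theorems~\ref{main} and~\ref{prefix} show that neither logarithmic term in Theorem~\ref{log} can be replaced by a constant.

Unlike Theorems~\ref{main}, \ref{prefix} and~\ref{one-sided}, Theorem~\ref{log} gives only a sufficient condition. Lemmas~\ref{sandwich} and~\ref{coded} give a partial converse: every limit point of $C(\cdot|n)$ is at most $C^P+O(1)$ for some $P$ of PA degree over~$\zp$. We do not know an exact description of the oracles that can be obtained with logarithmic precision.

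\end{document}
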